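# Sharp Robustness Guarantees for Learning with the Hilbert-Schmidt Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much protection against covariate shift comes from making regression residuals independent of the instances, as measured by the Hilbert-Schmidt Independence Criterion (HSIC). Greenfeld and Shalit (2020) bounded the target risk by the HSIC-loss when the density ratio lies in a reproducing kernel Hilbert space (RKHS), under conditions that exclude Gaussian residual kernels and unbounded noise. We characterize the worst-case target error at a given HSIC-loss, up to a constant factor, for every target distribution. The result allows Gaussian kernels and arbitrary noise. We also improve the excess risk guarantee of the empirical minimizer from $n^{-1/4}$ to $n^{-1/2}$, and show that this is its exact rate, even over classes of analytic functions. A normalized version of the loss removes this barrier.

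## 1. Introduction

In *unsupervised covariate shift*, a model is trained on instances from a source distribution $P$ and deployed on a target distribution $Q$, from which no samples are available. We assume that in both domains

$$Y=f^\star(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X,\tag{1}$$

with the same $f^\star$ and the same noise law. Mooij et al. (2009) proposed fitting a hypothesis $h$ by minimizing the HSIC between $X$ and $Y-h(X)$. Greenfeld and Shalit (2020), henceforth GS, connected this loss to robustness. Let $\mathcal F$ and $\mathcal G$ be the RKHSs on the instances and the residuals. Their main guarantee (Corollary 7, which combines their Theorems 3 and 6) is

$$\mathrm{MSE}_Q(h)\le 2M_{\mathcal F}M_{\mathcal G}\sqrt{\mathrm{HSIC}(X,Y-h(X))}+\mathrm{bias}(h)^2+\mathrm{Var}(\varepsilon).\tag{2}$$

They state it without the square root, which we show is necessary. The bound requires $f^\star-h$ and $dQ/dP$ to have norm at most $M_{\mathcal F}$ in $\mathcal F$. It also requires a compact label space, with $r\mapsto r$ and $r\mapsto r^2$ of norm at most $M_{\mathcal G}$ in $\mathcal G$.

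The last condition fails for the Gaussian kernel, which is the one used in practice. The condition on $dQ/dP$ excludes even a restriction to half of the domain when $\mathcal F$ consists of continuous functions on an interval. It is also unclear from (2) how well the learned model really performs.

A toy example shows what is at stake. Let $X$ be uniform on the circle and let $f^\star-h=\theta(\cos jx+\cos(j+1)x)$ with $j$ large. A smooth kernel barely detects this error in the mean of the residual. The squared error, however, contains the slow wave $\theta^2\cos x$. A learner can use this wave to cancel chance fluctuations of size $n^{-1/2}$ in the local spread of the noise. It is therefore rewarded for making a squared error of order $n^{-1/2}$.

Relative to GS, we establish the following.

1. For **every** target $Q$, we give upper and lower bounds on the worst-case target error at a given HSIC-loss. They match up to a factor independent of $P$, $Q$ and the instance kernel (Theorem 3, the main result). No density ratio and no moments of the noise are needed.
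2. We prove uniform convergence for the square root of HSIC. This improves the guarantee for the learned model from $n^{-1/4}$ to $n^{-1/2}$ (Theorem 6 and Corollary 7).
3. We prove that HSIC minimization cannot beat $n^{-1/2}$ on Sobolev balls of any order, or on certain analytic balls. Tuning a weight-decay penalty does not help in the worst case (Theorem 8).
4. We show that a normalized HSIC-loss attains the usual minimax rates in $n$, again for arbitrary noise (Theorem 9).

## 2. Background and Setup

Expectations and variances without a subscript refer to the source. We write $P_n$ for the average over an i.i.d. source sample $(X_i,Y_i)_{i\le n}$. Suprema over function classes are assumed measurable.

For a hypothesis $h$, put

$$g=f^\star-h,\qquad \mathrm{bias}(h)=\mathbb E g,\qquad \bar g=g-\mathbb Eg,\qquad \mathcal E_Q(h)=\mathbb E_Q\,\bar g^2 .$$

HSIC is blind to additive constants, so $\mathcal E_Q$ is the natural quantity to control. If $\varepsilon$ is centered with finite variance, $\mathcal E_Q(h)$ is the excess target MSE of $h$ after its source bias is removed.

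### 2.1 RKHS Background

Let $\mathcal F$ be a separable RKHS with norm $\|\cdot\|$, feature map $\phi$, and measurable kernel $k$ satisfying $k(x,x)\le1$. Set $\mu=\mathbb E\phi(X)$ and $\bar\phi=\phi-\mu$, so that $\|\bar\phi\|\le2$. Define the trace-class operators and the effective dimension

$$\Sigma=\mathbb E_P[\bar\phi\otimes\bar\phi],\qquad S_Q=\mathbb E_Q[\bar\phi\otimes\bar\phi],\qquad N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}.$$

For $g\in\mathcal F$ we have $\Sigma g=\mathbb E[\bar\phi\,\bar g]$, $\operatorname{Var}g=\langle g,\Sigma g\rangle$ and $\mathbb E_Q\bar g^2=\langle g,S_Qg\rangle$.

Our running example is the *periodic setting*. Here $P$ is uniform on the torus $[0,2\pi)^d$ and

$$k(x,x')=\sum_{m\in\mathbb Z^d}\kappa_me^{\mathrm im\cdot(x-x')},\qquad \kappa_m=\kappa_{-m}>0,\qquad \sum_m\kappa_m\le1 .$$

A function with Fourier coefficients $g_m$ has $\|g\|^2=\sum|g_m|^2/\kappa_m$. The operator $\Sigma$ kills constants and multiplies every other $g_m$ by $\kappa_m$. Consequently

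$$\|(\Sigma+\lambda)^{-1/2}\bar\phi(x)\|^2=N(\lambda)\quad\text{for all }x.\tag{3}$$

The *Sobolev case* is $\kappa_m\asymp(1+|m|)^{-2s}$ with $s>d/2$, where $N(\lambda)\lesssim\lambda^{-d/(2s)}$.

### 2.2 HSIC

The residual kernel is $l(r,r')=\int e^{\mathrm it(r-r')}\Lambda(dt)$. We assume that $\Lambda$ is a symmetric probability measure with a finite fourth moment and a density that is positive near zero. Gaussian kernels and Matérn kernels of order greater than 2 qualify. Write $L^2=\int t^2\,d\Lambda$.

Let $\mathcal K$ be the space of $\Lambda$-square-integrable functions of $t$ with values in the complexification of $\mathcal F$. We treat it as a real Hilbert space by taking the real part of the inner product. With $\hat\mu=P_n\phi$, define

$$C_h(t)=\mathbb E\big[\bar\phi(X)e^{\mathrm it(Y-h(X))}\big],\qquad \hat C_h(t)=P_n\big[(\phi(X)-\hat\mu)e^{\mathrm it(Y-h(X))}\big],$$

and set $D(h)=\|C_h\|_{\mathcal K}$ and $\hat D(h)=\|\hat C_h\|_{\mathcal K}$. Expanding the squares gives the criterion of Gretton et al. (2005):

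$$D(h)^2=\mathrm{HSIC}(X,Y-h(X)),\qquad \hat D(h)^2=n^{-2}\operatorname{tr}(KHRH).$$

Here $K$ and $R$ are the Gram matrices of the instances and the residuals, and $H$ is the centering matrix.

## 3. Proposed Method

Our main object is the rule of Mooij et al. and GS, which returns a minimizer $\hat h$ of $\hat D$ over a class $\mathcal H$. We also propose minimizing the *normalized HSIC-loss*

$$\hat D_\lambda(h)^2=\|(\hat\Sigma+\lambda)^{-1/2}\hat C_h\|_{\mathcal K}^2=\frac1n\operatorname{tr}\big(\tilde K(\tilde K+n\lambda I)^{-1}R\big),\tag{4}$$

where $\hat\Sigma=P_n[(\phi-\hat\mu)\otimes(\phi-\hat\mu)]$ and $\tilde K=HKH$. This changes only the instance Gram matrix, which is computed once. For either rule, the mean training residual is added at the end as an intercept when the noise is centered.

### 3.1 Understanding the HSIC-loss

Let $\chi(t)=\mathbb Ee^{\mathrm it\varepsilon}$. By (1), the noise factors out of the loss:

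$$D(h)^2=\int|\chi(t)|^2\,\|u_g(t)\|^2\,\Lambda(dt),\qquad u_g(t)=\mathbb E\big[\bar\phi(X)e^{\mathrm it\bar g(X)}\big].\tag{5}$$

Every characteristic function is nonzero near $t=0$, so low frequencies are always informative. There,

$$u_g(t)=\mathrm it\,\Sigma g-\tfrac{t^2}{2}\,\mathbb E[\bar\phi\,\bar g^2]+\cdots.$$

We will see that the first term governs robustness, while the second limits the accuracy of the empirical minimizer.

## 4. Theoretical Results

Fix a radius $M>0$ and define

$$a^2=\int_{|t|\le1/(2M)}t^2|\chi(t)|^2\,d\Lambda,\qquad A^2=\int t^2(1+M|t|)^2|\chi(t)|^2\,d\Lambda .$$

For every noise law, $0<a\le A<\infty$ and $a\le L$. For a Gaussian kernel of suitable bandwidth, $A/a\le12$ (Appendix A.1). Proofs not given in this section are in Appendix A.2.

### 4.1 Lower Bound

On an RKHS ball, the HSIC-loss is equivalent to a quadratic form.

**Theorem 1.** *If $g=f^\star-h$ satisfies $\|g\|\le M$, then*

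$$\tfrac a2\,\|\Sigma g\|\le D(h)\le A\,\|\Sigma g\|.$$

*In particular, $\operatorname{Var}g\le 2MD(h)/a$.*

*Proof.* We use $\mathbb E\bar\phi=0$, $\|\bar\phi\|\le2$ and $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ to get

$$\|u_g(t)-\mathrm it\,\Sigma g\|\le t^2\operatorname{Var}g=t^2\langle g,\Sigma g\rangle\le t^2M\|\Sigma g\|.$$

Thus the remainder is controlled by the linear term itself, and

$$|t|(1-M|t|)\|\Sigma g\|\le\|u_g(t)\|\le|t|(1+M|t|)\|\Sigma g\|.$$

Insert this in (5), keeping only $|t|\le1/(2M)$ for the lower bound. The last claim follows from $\operatorname{Var}g\le M\|\Sigma g\|$. ∎

The variance bound extends to errors outside $\mathcal F$, such as those of a neural network.

**Proposition 2.** *If $g=f^\star-h$ is measurable and $|\bar g|\le2M$ almost surely, then for every $f\in\mathcal F$,*

$$\operatorname{Var}g\le\frac{2\|f\|}{a}D(h)+\frac32\operatorname{Var}(g-f).$$

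### 4.2 Robustness Against Covariate Shift

The best guarantee on $Q$ that can be deduced from an HSIC-loss of at most $\delta^2$ is

$$W_Q(\delta)=\sup\{\mathcal E_Q(h):\ \|f^\star-h\|\le M,\ D(h)\le\delta\}.$$

We express it through the operator norm

$$\Omega_Q(\lambda)=\lambda^2\big\|(\Sigma+\lambda)^{-1}S_Q(\Sigma+\lambda)^{-1}\big\|=\big\|S_Q^{1/2}\,\lambda^2(\Sigma+\lambda)^{-2}S_Q^{1/2}\big\|.$$

The second form shows that

$$\Omega_Q(\lambda)\le\Omega_Q(c\lambda)\le c^2\,\Omega_Q(\lambda)\qquad\text{for }c\ge1.\tag{6}$$

**Theorem 3.** *For every source $P$, target $Q$, noise law and $\delta>0$,*

$$M^2\,\Omega_Q\!\Big(\frac{\delta}{AM}\Big)\ \le\ W_Q(\delta)\ \le\ 4M^2\,\Omega_Q\!\Big(\frac{2\delta}{aM}\Big).$$

*The upper bound is at most $16A^2/a^2$ times the lower bound.*

*Proof.* Let $\|g\|\le M$ and $D(h)\le\delta$, and put $\lambda=2\delta/(aM)$. Theorem 1 gives $\|\Sigma g\|\le\lambda M$, so $v=(\Sigma+\lambda)g$ has norm at most $2\lambda M$. Hence

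$$\mathcal E_Q(h)=\langle v,(\Sigma+\lambda)^{-1}S_Q(\Sigma+\lambda)^{-1}v\rangle\le4M^2\Omega_Q(\lambda).$$

For the converse, put $\lambda=\delta/(AM)$. Let $v$ be a top unit eigenvector of the compact operator $(\Sigma+\lambda)^{-1}S_Q(\Sigma+\lambda)^{-1}$, and set $g=M\lambda(\Sigma+\lambda)^{-1}v$. Then $\|g\|\le M$ and $\|\Sigma g\|\le M\lambda$. By Theorem 1, $h=f^\star-g$ has $D(h)\le\delta$, and $\mathcal E_Q(h)=M^2\Omega_Q(\lambda)$. The last claim is (6) with $c=2A/a$. ∎

**Corollary 4.**

1. *$W_Q(\delta)\to0$ as $\delta\to0$ if and only if every $g\in\mathcal F$ that is constant $P$-almost surely equals the same constant $Q$-almost surely.*
2. *If $dQ/dP\le B$, then $W_Q(\delta)\le2BM\delta/a$.*
3. *In the Sobolev case, uniformly in $B\ge1$ and $0<\delta\le1$,*

$$\sup_{Q:\ dQ/dP\le B}W_Q(\delta)\asymp\delta\min\{B,\delta^{-d/(2s)}\},\qquad \sup_{\text{all }Q}W_Q(\delta)\asymp\delta^{1-d/(2s)}.$$

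Part 2 replaces the RKHS norm of the density ratio in (2) by its supremum norm, which is never larger. Smoothness of the shift is therefore unnecessary. For example, restricting $P$ to any measurable set of probability $p$ costs a factor $1/p$. Part 3 covers singular targets, including point masses.

The same control applies to other losses.

**Corollary 5.** *Let $\|f^\star-h\|\le M$ and $b=\mathrm{bias}(h)$. Let $\ell$ be a loss such that $\ell_*(z)=\mathbb E\ell(\varepsilon+z)$ is finite and has a $\beta$-Lipschitz derivative. For every $Q$,*

$$\big|\mathbb E_Q\ell(Y-h(X))-\mathbb E_P\ell(Y-h(X))\big|\le|\ell_*'(b)|\,\mathcal E_Q(h)^{1/2}+\tfrac\beta2\big(\mathcal E_Q(h)+\mathcal E_P(h)\big).$$

*If $w=dQ/dP\in\mathcal F$, the left side is also at most $2\|w\|(|\ell_*'(b)|+\beta M)D(h)/a$. If in addition $\varepsilon$ is centered with finite variance, then*

$$\mathrm{MSE}_Q(h)\le2\|w\|(M+2|b|)D(h)/a+b^2+\operatorname{Var}\varepsilon .$$

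Every $\ell\in\mathcal G$ qualifies, since $\Lambda$ has a fourth moment. The last display has the form of (2), without its assumptions on $\mathcal G$ or on the range of the labels.

### 4.3 Learnability: Uniform Convergence

Let $\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(X_i)$, where the $\sigma_i$ are independent uniform signs. The next theorem does not use (1).

**Theorem 6.** *With probability at least $1-\eta$,*

$$\sup_{h\in\mathcal H}|\hat D(h)-D(h)|\le\Delta_n:=44L\,\mathcal R_n(\mathcal H)+\frac{5\big(1+\sqrt{\log(1/\eta)}\big)}{\sqrt n}.$$

The error in HSIC itself is thus at most $2\Delta_nD(h)+\Delta_n^2$. Theorem 8 of GS gives an error of order $\Delta_n$, so near independence our rate is the square of theirs.

**Corollary 7.** *Suppose $\|f^\star-h\|\le M$ for all $h\in\mathcal H$. Then $\mathcal R_n(\mathcal H)\le M/\sqrt n$. With probability at least $1-\eta$, simultaneously for all $Q$,*

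$$\mathcal E_Q(\hat h)\le4M^2\,\Omega_Q\!\Big(\frac{2\inf_{h\in\mathcal H}D(h)+4\Delta_n}{aM}\Big).$$

*Proof.* We have $\mathcal R_n(\mathcal H)\le M\,\mathbb E\|\frac1n\sum\sigma_i\phi(X_i)\|\le M/\sqrt n$. Theorem 6 gives $D(\hat h)\le\inf_{\mathcal H}D+2\Delta_n$. Now apply Theorem 3. ∎

If $f^\star\in\mathcal H$, the target error is $O(Bn^{-1/2})$ whenever $dQ/dP\le B$. In the Sobolev case it is $O(n^{-1/2+d/(4s)})$ uniformly over all targets. Combining (2) with the convergence bound of GS gives only $O(n^{-1/4})$, and only for ratios in $\mathcal F$.

Estimating the intercept costs little. For centered noise with finite variance, the remaining bias is $(P-P_n)(f^\star-\hat h)-P_n\varepsilon$. Its second moment is at most $2(M^2+\operatorname{Var}\varepsilon)/n$.

### 4.4 Exact Rate of the Empirical Minimizer

One might expect smoother classes to give faster rates, as they do for least squares. They do not. In the periodic setting, write $\kappa_j=\kappa_{(j,0,\dots,0)}$.

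**Theorem 8.** *In the periodic setting, suppose $\rho\le\kappa_{j+1}/\kappa_j\le1$ for some $\rho>0$ and all $j\ge1$. Suppose $\varepsilon$ has unbounded support. For $\gamma\ge0$, let $\hat h_\gamma$ be any minimizer of $\hat D(h)^2+\gamma\|h\|^2$ over the unit ball of $\mathcal F$. For every $\eta\in(0,1)$, there are $c>0$ and deterministic functions $f_n^\star$ of norm $1/2$ such that, for all large $n$, each of the following holds with probability at least $1-\eta$.*

1. *For any $f^\star$ with $\|f^\star\|\le1/2$, we have $\mathcal E_P(\hat h_0)\ge cn^{-1/2}$.*
2. *For $f^\star=f_n^\star$, we have $\mathcal E_P(\hat h_\gamma)\ge cn^{-1/2}$ for all $\gamma\ge0$ simultaneously.*

Together with Corollary 7, part 1 shows that $\mathcal E_P(\hat h_0)$ has exact order $n^{-1/2}$ in probability. This holds even for $f^\star=0$ and Gaussian noise. It applies to $\kappa_m\propto(1+|m|)^{-2s}$ for every $s>d/2$, and to the analytic kernel $\kappa_m\propto2^{-|m|}$. Part 2 covers every data-dependent choice of the penalty.

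Normalization removes the barrier. Below, $C$ is an absolute constant, and $P$ and $k$ are again arbitrary.

**Theorem 9.** *Suppose $\|f^\star-h\|\le M$ for all $h\in\mathcal H$. Let $\lambda\ge C\log(2n/\eta)/n$, and let $\tilde h$ minimize (4) over $\mathcal H$. With probability at least $1-\eta$, simultaneously for all $Q$,*

$$\mathcal E_Q(\tilde h)\le\frac{C\,B_Q(\lambda)}{a^2}\left[L^2\Big(\inf_{h\in\mathcal H}\mathcal E_P(h)+\lambda M^2\Big)+\frac{(N(\lambda)+1)\log(4/\eta)}{n}\right].$$

*Here $B_Q(\lambda)=\|(\Sigma+\lambda)^{-1/2}S_Q(\Sigma+\lambda)^{-1/2}\|$, which is at most $B$ if $dQ/dP\le B$.*

When $f^\star\in\mathcal H$ in the Sobolev case, taking $\lambda=n^{-2s/(2s+d)}$ gives $O(Bn^{-2s/(2s+d)})$. This power of $n$ is minimax optimal already for $Q=P$ and Gaussian noise (Stone, 1982). For $d=1$ and $\kappa_m\propto2^{-|m|}$, the bound is $O(B\log n/n)$.

## 5. Related Work

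The loss is due to Mooij et al. (2009), and its use for covariate shift is due to GS. Saengkyongam et al. (2022) minimize HSIC between residuals and instruments. They prove consistency for parametric classes, and invariance under dominated shifts when independence is exact. Theorem 3 treats approximate independence and arbitrary shifts, in the unconfounded model (1). Wornbard et al. (2026) expand the residual cross-covariance operator in the regression error, with the aim of debiasing tests.

Uniform bounds for nonlinear statistics were obtained by Maurer and Pontil (2019), and for HSIC in particular by Ni and Huo (2024). These control the squared criterion. The minimax lower bound of Kalinke and Szabó (2024) concerns estimating the criterion, whereas Theorem 8 concerns the function that minimizes it. Working with an unsquared kernel discrepancy is familiar from minimum-distance estimation (Briol et al., 2019).

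Several of our tools come from other areas. Dunker et al. (2014) treat independence as a nonlinear inverse problem. The remainder estimate in Theorem 1 is a tangential cone condition in the sense of Hanke et al. (1995), and the two-ellipsoid calculation in Theorem 3 is standard in optimal recovery (Melkman and Micchelli, 1979).

The normalization (4) is a one-sided version of that of Fukumizu et al. (2008). For conditional mean restrictions, Dikkala et al. (2020) obtained fast rates from an analogous variance penalty; see also Olivas-Martinez and Rotnitzky (2025). Ma et al. (2023) give minimax rates for kernel ridge regression under bounded density ratios. The rates following Theorem 9 are classical, and our contribution there is that an independence loss attains them.

## 6. Conclusion

We characterized the robustness implied by a small HSIC-loss for every target distribution, and found the exact rate of its empirical minimizer on periodic RKHS balls. Like (2), our robustness results rely on additive independent noise and on control of $f^\star-h$. Theorems 5 and 6 of GS, taken alone, do not need these assumptions. Our learning results concern global minimizers, so they leave open the effect of early stopping. We also do not claim that the dependence on $B$ in Theorem 9 is optimal.

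## References

- F.-X. Briol, A. Barp, A. Duncan, M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.
- N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020.
- F. Dunker, J.-P. Florens, T. Hohage, J. Johannes, E. Mammen. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *J. Econometrics*, 2014.
- K. Fukumizu, A. Gretton, X. Sun, B. Schölkopf. Kernel measures of conditional dependence. *NIPS 20*, 2008.
- D. Greenfeld, U. Shalit. Robust learning with the Hilbert-Schmidt independence criterion. *ICML*, 2020. arXiv:1910.00270.
- A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 1995.
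- F. Kalinke, Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.
- R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin-Kahane inequality. *Studia Math.*, 1994.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
- A. Maurer, M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.
- A. Melkman, C. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 1979.
- J. Mooij, D. Janzing, J. Peters, B. Schölkopf. Regression by dependence minimization and its application to causal inference in additive noise models. *ICML*, 2009.
- Y. Ni, X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
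- A. Olivas-Martinez, A. Rotnitzky. Source-condition analysis of kernel adversarial estimators. arXiv:2508.17181, 2025.
- S. Saengkyongam, L. Henckel, N. Pfister, J. Peters. Exploiting independent instruments: identification and distribution generalization. *ICML*, 2022.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- J. Wornbard, Z. Shen, D. Meunier, A. Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.

## A. Appendix

### A.1 Theorems' implications

**The square root in (2) is necessary.** In the periodic setting, take $g=M\sqrt{2\kappa_j}\cos jx_1$. It has norm $M$, mean zero and variance $M^2\kappa_j$. Theorem 1 gives $\mathrm{HSIC}\le A^2M^2\kappa_j^2$, so $\operatorname{Var}g/\mathrm{HSIC}\to\infty$ as $j\to\infty$.

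Now take bounded centered noise and a Matérn residual kernel. On the range of the residuals, $r$ and $r^2$ agree with fixed members of $\mathcal G$. The assumptions of (2) then hold with $Q=P$, and the version without the root fails.

**Other residual kernels.** Suppose, as in GS, that $l$ is any kernel for which the identity has norm at most $M_{\mathcal G}$. The cross-covariance operator maps the identity to $\Sigma g$, so $\|\Sigma g\|\le M_{\mathcal G}D(h)$. The upper bounds in Theorem 3, Corollary 4(2) and Corollary 5 then hold with $M_{\mathcal G}$ in place of $2/a$.

**Size of the constants.** Let $\varepsilon'$ be an independent copy of $\varepsilon$, and choose $q$ with $\Pr(|\varepsilon-\varepsilon'|\le q)\ge3/4$. Take $\Lambda=\mathcal N(0,\tau^2)$ with $\tau=1/\max(2M,q)$. For $|t|\le\tau$,

$$|\chi(t)|^2=\mathbb E\cos t(\varepsilon-\varepsilon')\ge\tfrac34\cos1-\tfrac14>0.15 .$$

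Since $\int_{|t|\le\tau}t^2d\Lambda>0.19\tau^2$, we get $a\ge\tau/6$. Also $A\le\tau+\sqrt3M\tau^2\le2\tau$.

### A.2 Proofs

#### A.2.1 Proof of Proposition 2

We first construct a bounded substitute for the identity function. Set

$$\zeta(t)=a^{-1}\,\mathrm it\chi(t)\,\mathbf 1\{|t|\le1/(2M)\},\qquad \vartheta(r)=\operatorname{Re}\int e^{\mathrm itr}\,\overline{\zeta(t)}\,d\Lambda .$$

Then $\int|\zeta|^2d\Lambda=1$, so $|\vartheta|\le1$ and $\vartheta$ is $1/(2M)$-Lipschitz. Moreover,

$$\vartheta_*(z):=\mathbb E\vartheta(\varepsilon+z)=a^{-1}\int_{|t|\le1/(2M)}t\sin(tz)\,|\chi(t)|^2\,d\Lambda .$$

Since $\sin y/y\ge5/6$ for $|y|\le1$,

$$z\,\vartheta_*(z)\ge\tfrac56az^2\quad\text{and}\quad|\vartheta_*(z)|\le a|z|\qquad\text{for }|z|\le2M.\tag{7}$$

By (5), $\mathbb E[\bar f\,\vartheta_*(\bar g)]=\langle\chi u_g,\zeta f\rangle_{\mathcal K}\le\|f\|D(h)$. Writing $\bar g=\bar f+(\bar g-\bar f)$ gives

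$$\tfrac56a\operatorname{Var}g\le\mathbb E[\bar g\,\vartheta_*(\bar g)]\le\|f\|D(h)+a\sqrt{\operatorname{Var}g\,\operatorname{Var}(g-f)} .$$

Apply $xy\le x^2/3+3y^2/4$ to the last term and rearrange. ∎

#### A.2.2 Proof of Corollary 4

*Part 1.* As $\lambda\to0$, $\lambda(\Sigma+\lambda)^{-1}$ converges strongly to the projection $\Pi$ onto $\ker\Sigma$. Since $S_Q$ is compact, $\Omega_Q(\lambda)\to\|\Pi S_Q\Pi\|$. This limit vanishes exactly under the stated condition.

*Part 2.* Use $\mathcal E_Q\le B\,\mathcal E_P$ and Theorem 1.

*Part 3.* By Theorem 3 and (6), it suffices to prove the estimates for $\Omega_Q(\lambda)$ with $0<\lambda\le1$. We have $\Omega_Q(\lambda)\le\lambda B_Q(\lambda)$. By (3), $B_Q(\lambda)\le N(\lambda)$ for all $Q$. If $dQ/dP\le B$, then $S_Q\preceq B\Sigma$, so also $B_Q(\lambda)\le B$. This proves the upper bounds.

For the lower bounds, let $J=\lceil\lambda^{-1/(2s)}\rceil$ and $g(x)=\sum_{J\le|m|_\infty\le2J}e^{\mathrm im\cdot x}$. On these frequencies $\kappa_m\asymp\lambda$, so $\|(\Sigma+\lambda)g\|^2\asymp\lambda J^d$. We have $\bar g=g\gtrsim J^d$ on the cube $|x|_\infty\le1/(2dJ)$, whose probability is $p\asymp J^{-d}$.

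Let $Q$ have density $\min(B,1/p)$ on this cube and a constant density, necessarily at most 1, elsewhere. Then

$$\Omega_Q(\lambda)\ge\frac{\lambda^2\,\mathbb E_Q\bar g^2}{\|(\Sigma+\lambda)g\|^2}\gtrsim\lambda J^d\min(Bp,1)\asymp\lambda\min(B,J^d).$$

Taking $B=1/p$ gives the claim for unrestricted $Q$. ∎

#### A.2.3 Proof of Corollary 5

The difference of risks is $(\mathbb E_Q-\mathbb E_P)\ell_*(b+\bar g)$. By Taylor's theorem, its absolute value is at most

$$|\ell_*'(b)|\,|\mathbb E_Q\bar g|+\tfrac\beta2(\mathcal E_Q+\mathcal E_P),$$

and $|\mathbb E_Q\bar g|\le\mathcal E_Q^{1/2}$.

If $w\in\mathcal F$, Theorem 1 gives $|\mathbb E_Q\bar g|=|\langle w,\Sigma g\rangle|\le2\|w\|D(h)/a$. Since $1\le\sup w\le\|w\|$, both $\mathcal E_Q$ and $\mathcal E_P$ are at most $2\|w\|MD(h)/a$. Finally, $\mathrm{MSE}_Q=\operatorname{Var}\varepsilon+b^2+2b\,\mathbb E_Q\bar g+\mathcal E_Q$. ∎

#### A.2.4 Proof of Theorem 6

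We use three standard facts.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Let $T\subset\mathbb R^n$ be bounded, and let $f_i$ be real 1-Lipschitz functions with $f_i(0)=0$. Then $\mathbb E\sup_T\sum\sigma_if_i(z_i)\le\mathbb E\sup_T\sum\sigma_iz_i$ and $\mathbb E\sup_T|\sum\sigma_if_i(z_i)|^2\le4\,\mathbb E\sup_T|\sum\sigma_iz_i|^2$.
- **Khinchin-Kahane** (Latała and Oleszkiewicz, 1994). A Rademacher sum $S$ in a normed space satisfies $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$.
- **Bounded differences.** A function of independent variables with differences $c_i$ exceeds its mean by more than $(u\sum c_i^2/2)^{1/2}$ with probability at most $e^{-u}$.

The next lemma handles Hilbert space coefficients by the Gaussian rounding argument behind the little Grothendieck inequality.

**Lemma 10.** *Let $v_i\in\mathcal F$ have norm at most 1, and let $f_i:\mathbb R\to\mathbb C$ be $\tau$-Lipschitz with $f_i(0)=0$. For bounded $T\subset\mathbb R^n$,*

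$$\mathbb E\sup_{z\in T}\Big\|\sum_i\sigma_iv_if_i(z_i)\Big\|^2\le4\pi\tau^2\,\mathbb E\sup_{z\in T}\Big|\sum_i\sigma_iz_i\Big|^2 .$$

*Proof.* Let $G$ be a standard Gaussian vector in the span of the $v_i$, and put $s_i=\|v_i\|\operatorname{sign}\langle G,v_i\rangle$. Then $\mathbb E[s_iG]=\sqrt{2/\pi}\,v_i$. By Bessel's inequality, for all real $c_i$,

$$\Big\|\sum c_iv_i\Big\|^2=\frac\pi2\Big\|\mathbb E\Big[G\sum c_is_i\Big]\Big\|^2\le\frac\pi2\,\mathbb E\Big(\sum c_is_i\Big)^2 .$$

Take $c_i=\sigma_i\operatorname{Re}f_i(z_i)$ and move the supremum inside the Gaussian expectation. For fixed $G$, apply contraction to the functions $s_i\operatorname{Re}f_i$. This gives the constant $2\pi\tau^2$, and the imaginary part contributes the same amount. ∎

Assume $\mathcal R_n(\mathcal H)<\infty$, fix $h_0\in\mathcal H$, and condition on the sample. Let $\hat{\mathcal R}$ be the conditional Rademacher average, and let $T=\{(h(X_i)-h_0(X_i))_i:h\in\mathcal H\}$. Since $0\in T$, symmetry gives $\mathbb E_\sigma\sup_T|\sum\sigma_iz_i|\le2n\hat{\mathcal R}$. The corresponding second moment is therefore at most $8n^2\hat{\mathcal R}^2$.

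Apply Lemma 10 with $v_i=\bar\phi(X_i)/2$ and $f_i(z)=e^{\mathrm it(Y_i-h_0(X_i))}(e^{-\mathrm itz}-1)$, and integrate over $t$. Adding back the term for $h_0$ gives

$$\mathbb E_\sigma\sup_h\Big\|\frac1n\sum\sigma_iv_ie^{\mathrm it(Y_i-h(X_i))}\Big\|_{\mathcal K}\le n^{-1/2}+\sqrt{32\pi}\,L\hat{\mathcal R}.$$

Next, $\sup_h\|\hat C_h-C_h\|_{\mathcal K}$ is at most

$$F=\sup_h\big\|(P_n-P)[\bar\phi\,e^{\mathrm it(Y-h)}]\big\|_{\mathcal K}+\|\hat\mu-\mu\|.$$

Symmetrization and $\sqrt{32\pi}<11$ give $\mathbb EF\le44L\mathcal R_n(\mathcal H)+5n^{-1/2}$. Changing one observation changes $F$ by at most $6/n$, so bounded differences completes the proof. ∎

#### A.2.5 Proof of Theorem 8

We expand the empirical loss, construct an inaccurate hypothesis with small loss, and show that no accurate hypothesis can match it. As a function of $g=f^\star-h$, the loss depends only on $(X_i,\varepsilon_i)_{i\le n}$. All remainder terms below are therefore uniform in $f^\star$.

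**Step 1: a uniform expansion.** Define

$$\mathcal B_n=\{g:\|g\|\le2,\ \operatorname{Var}g\le n^{-1/2}\},\qquad Z_n=\sqrt n\,\hat C_{f^\star},$$

$$\mathsf x(g)=\sqrt n\,\Sigma g,\qquad \mathsf y(g)=\sqrt n\,\mathbb E[\bar\phi\,\bar g^2],\qquad\psi_1=\mathrm it\chi,\qquad\psi_2=-t^2\chi/2 .$$

Note that $\|\mathsf y(g)\|\le2\sqrt n\operatorname{Var}g$. We claim that

$$\sup_{g\in\mathcal B_n}\Big|\sqrt n\,\hat D(f^\star-g)-\|Z_n+\psi_1\mathsf x(g)+\psi_2\mathsf y(g)\|_{\mathcal K}\Big|=o_P(1).\tag{8}$$

Put $\lambda=n^{-1/2}$ and $\omega_n^2=5\lambda N(\lambda)$. Since $\Sigma$ is trace class, $\omega_n\to0$ by dominated convergence. On $\mathcal B_n$ we have $\langle g,(\Sigma+\lambda)g\rangle\le5\lambda$. Hence (3) and Cauchy-Schwarz give

$$\|\bar g\|_\infty\le\omega_n,\qquad \mathbb E_\sigma\sup_{g\in\mathcal B_n}\Big|\sum\sigma_i\bar g(X_i)\Big|^2\le n\omega_n^2 .$$

With $d_g=e^{\mathrm it\varepsilon}(e^{\mathrm it\bar g}-1)$, there is an exact decomposition

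$$\sqrt n\,e^{-\mathrm it\mathbb Eg}\,\hat C_{f^\star-g}=Z_n+\sqrt n\,\chi u_g+\sqrt n(P_n-P)[\bar\phi\,d_g]-\sqrt n(\hat\mu-\mu)P_nd_g .$$

By symmetrization and Lemma 10, the supremum of the norm of the third term has expectation $O(\omega_n)$. The fourth term has norm at most $\sqrt n\|\hat\mu-\mu\|L\omega_n=o_P(1)$.

For the second term, $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le y^2\min(1,|y|)$ gives, for each $t$,

$$\|\sqrt n\,\chi u_g-\psi_1\mathsf x(g)-\psi_2\mathsf y(g)\|\le2t^2\min(1,|t|\omega_n).$$

The right side tends to zero in mean square under $\Lambda$. This proves (8).

**Step 2: the limiting objective.** Let $\alpha_j=(\int|\psi_j|^2d\Lambda)^{1/2}>0$, and define

$$U_n=\alpha_1^{-1}\operatorname{Re}\int Z_n\overline{\psi_1}\,d\Lambda,\qquad V_n=\operatorname{Re}\int Z_n\overline{\psi_2}\,d\Lambda,\qquad T_n=\|Z_n\|_{\mathcal K}^2-\|U_n\|^2\ge0 .$$

Since $\psi_1\overline{\psi_2}$ is purely imaginary, for all $\mathsf x,\mathsf y\in\mathcal F$,

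$$\|Z_n+\psi_1\mathsf x+\psi_2\mathsf y\|_{\mathcal K}^2=T_n+\|U_n+\alpha_1\mathsf x\|^2+2\langle V_n,\mathsf y\rangle+\alpha_2^2\|\mathsf y\|^2.\tag{9}$$

We have $Z_n=n^{-1/2}\sum_i\bar\phi(X_i)(e^{\mathrm it\varepsilon_i}-\chi)+o_P(1)$. By the central limit theorem in Hilbert space, $Z_n$ converges in law. In particular $U_n$ is tight. It is also orthogonal to the constants, because each $\phi(X_i)-\hat\mu$ is.

Let $v=\mathbb E[\bar\phi(X)\cos X_{(1)}]=\kappa_1\cos x_1$, where $X_{(1)}$ is the first coordinate of $X$. Then $\|v\|\le1$, and $\langle V_n,v\rangle$ converges to a centered normal variable with variance

$$\operatorname{Var}v(X)\cdot\operatorname{Var}q(\varepsilon),\qquad q(r)=\operatorname{Re}\int e^{\mathrm itr}\,\overline{\psi_2}\,d\Lambda .$$

This variance is positive. Indeed, $\mathbb Eq(\varepsilon)=-\frac12\int t^2|\chi|^2d\Lambda<0$, while $q(r)\to0$ as $|r|\to\infty$ by the Riemann-Lebesgue lemma. As $\varepsilon$ is unbounded, $q(\varepsilon)$ is not constant.

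We can thus choose $K_0,z>0$ such that, for large $n$, with probability at least $1-\eta/2$,

$$\|Z_n\|_{\mathcal K}\le K_0\qquad\text{and}\qquad|\langle V_n,v\rangle|\ge z .$$

We work on this event. Step 3 discards a further probability $\eta/4$, and the finitely many $o_P(1)$ terms use the remaining $\eta/4$.

**Step 3: an oscillating competitor.** Put $\beta=z/(4\alpha_1^2)$. Fix $\theta\in(0,1/2]$ with $\alpha_2^2\theta^2\le z/2$ and $\theta\le\rho\sqrt\beta/4$. Let $\Pi_J$ be the projection onto the frequencies $0<|m|_\infty\le J$. By tightness, we can fix $J$ so that $2\|U_n-\Pi_JU_n\|^2\le\theta^2z/4$ with probability at least $1-\eta/4$.

Let $j=j_n\to\infty$ be the first positive index with $\kappa_j\le\beta n^{-1/2}$. For large $n$, $\kappa_{j+1}\ge\rho^2\beta n^{-1/2}$. With $\varsigma=-\operatorname{sign}\langle V_n,v\rangle$, define $g=g_1+g_2$ by

$$g_1=-(\alpha_1\sqrt n)^{-1}\Sigma^{-1}\Pi_JU_n,\qquad g_2=\theta n^{-1/4}\big(\cos jx_1+\varsigma\cos(j+1)x_1\big).$$

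The inverse is taken on the range of $\Pi_J$, so $\|g_1\|=O_P(n^{-1/2})$. Since $\|\cos jx_1\|^2=1/(2\kappa_j)$,

$$\|g_2\|^2\le\frac{\theta^2}{\rho^2\beta}\le\frac1{16},\qquad\|\mathsf x(g_2)\|^2\le\theta^2\beta,\qquad\operatorname{Var}g_2=\theta^2n^{-1/2}.$$

With probability tending to one, $g\in\mathcal B_n$ and $\|f^\star-g\|\le1$. Furthermore,

$$\sqrt n\,g_2^2=\theta^2\Big(1+\varsigma\cos x_1+\tfrac12\cos2jx_1+\varsigma\cos(2j+1)x_1+\tfrac12\cos(2j+2)x_1\Big).$$

The last three terms contribute $O(\kappa_{2j}^{1/2})=o(1)$ to $\mathsf y(g_2)$. Cauchy-Schwarz gives $\|\mathsf y(g)-\mathsf y(g_2)\|=O_P(n^{-1/4})$. Hence $\mathsf y(g)=\theta^2\varsigma v+o_P(1)$.

The norms in (8) are $O_P(1)$ at this $g$, so we may square them. By (9),

$$n\hat D(f^\star-g)^2\le T_n+2\|U_n-\Pi_JU_n\|^2+2\alpha_1^2\theta^2\beta-2\theta^2z+\alpha_2^2\theta^4+o_P(1).$$

The right side is at most $T_n-\frac34\theta^2z+o_P(1)$. With $\Gamma=\theta^2z/2$, we obtain

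$$n\hat D(f^\star-g)^2\le T_n-\Gamma.\tag{10}$$

**Step 4: small penalties.** Take $c\le\min\{1,\Gamma/(24\alpha_2K_0)\}$. If $\|h\|\le1$ and $\mathcal E_P(h)\le cn^{-1/2}$, then $f^\star-h\in\mathcal B_n$ and $\|\mathsf y(f^\star-h)\|\le2c$. Since $\|V_n\|\le\alpha_2K_0$, the expression (9) is at least $T_n-\Gamma/6$. By (8) and $T_n\le K_0^2$, uniformly over such $h$,

$$n\hat D(h)^2\ge T_n-\Gamma/3 .$$

If $n\gamma\le\Gamma/3$, comparison with (10) gives $n\hat D(\hat h_\gamma)^2\le T_n-2\Gamma/3$. Hence $\mathcal E_P(\hat h_\gamma)>cn^{-1/2}$. This proves part 1, and part 2 for these values of $\gamma$.

**Step 5: large penalties.** Put $K_1=K_0+\alpha_1+\alpha_2+1$. Fix $\beta'\in(0,1/4]$ so small that $\epsilon_0=(\alpha_1+10\alpha_2+1)\beta'$ satisfies $2K_1\epsilon_0+\epsilon_0^2<\Gamma/48$. Decrease $c$ so that $c\le\rho\beta'/16$.

For large $n$, choose $j'$ with $\rho\beta'\le\sqrt n\,\kappa_{j'}\le\beta'$. Let $e_n=\sqrt{2\kappa_{j'}}\cos j'x_1$, a unit eigenvector of $\Sigma$, and set $f_n^\star=e_n/2$.

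Suppose that $n\gamma>\Gamma/3$ and that $g=f_n^\star-\hat h_\gamma$ has $\operatorname{Var}g\le cn^{-1/2}$. Since $\operatorname{Var}g\ge\kappa_{j'}\langle g,e_n\rangle^2$, the coefficient $p=\langle\hat h_\gamma,e_n\rangle$ lies in $[1/4,3/4]$. The hypothesis $h'=\hat h_\gamma-pe_n$ is feasible, and

$$n\gamma\big(\|\hat h_\gamma\|^2-\|h'\|^2\big)=n\gamma p^2>\Gamma/48 .$$

Its error $g'=g+pe_n$ satisfies $\sqrt n\operatorname{Var}g'\le4\beta'\le1$. Also $\|\mathsf x(g')-\mathsf x(g)\|\le\beta'$ and $\|\mathsf y(g')-\mathsf y(g)\|\le10\beta'$. So (8) gives

$$\sqrt n\,\hat D(h')\le\sqrt n\,\hat D(\hat h_\gamma)+\epsilon_0 .$$

Comparing $\hat h_\gamma$ with $h=0$, and applying (8) to $f_n^\star\in\mathcal B_n$, gives $\sqrt n\,\hat D(\hat h_\gamma)\le\sqrt n\,\hat D(0)\le K_1$. Passing to $h'$ therefore increases $n\hat D^2$ by less than $\Gamma/48$. This contradicts the optimality of $\hat h_\gamma$. None of the events used depends on $\gamma$, so part 2 follows. ∎

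#### A.2.6 Proof of Theorem 9

Put $u=\log(4/\eta)\ge1$. Fix $h_0\in\mathcal H$ with $\mathcal E_P(h_0)\le\inf_{\mathcal H}\mathcal E_P+\lambda M^2$, and let $g_0=f^\star-h_0$.

In Steps 1 and 2 we condition on the instances. Define

$$w_i=(\hat\Sigma+\lambda)^{-1/2}(\phi(X_i)-\hat\mu),\qquad\nu^2=\frac1{n^2}\sum\|w_i\|^2,$$

$$|g|_\lambda^2=\langle g,(\hat\Sigma+\lambda)g\rangle,\qquad s_0^2=\langle g_0,\hat\Sigma g_0\rangle .$$

Write $z_i(g)=g(X_i)-P_ng=\langle(\hat\Sigma+\lambda)^{1/2}g,w_i\rangle$. Removing a phase factor gives

$$\hat D_\lambda(f^\star-g)=\Big\|\frac1n\sum w_ie^{\mathrm it(\varepsilon_i+z_i(g))}\Big\|_{\mathcal K}.\tag{11}$$

**Step 1: the minimum is small.** Since $\sum w_i=0$, we may replace $e^{\mathrm it\varepsilon_i}$ by $e^{\mathrm it\varepsilon_i}-\chi$ when $g=0$. Thus $\mathbb E\hat D_\lambda(f^\star)^2\le\nu^2$. Bounded differences with $c_i=2\|w_i\|/n$ gives $\hat D_\lambda(f^\star)\le3\nu\sqrt u$, except with probability $e^{-u}$.

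Since $\frac1n\sum w_i\otimes w_i\preceq I$, we have $\|\frac1n\sum w_ib_i\|^2\le\frac1n\sum|b_i|^2$ for all complex $b_i$. Therefore

$$\hat D_\lambda(\tilde h)\le\hat D_\lambda(h_0)\le Ls_0+3\nu\sqrt u.\tag{12}$$

**Step 2: a small loss forces a small error.** Take $\zeta$ and $\vartheta$ from A.2.1. Pairing the vector in (11) with $\zeta\,(\hat\Sigma+\lambda)^{1/2}g$ gives

$$\frac1n\sum z_i\,\vartheta(\varepsilon_i+z_i)\le|g|_\lambda\,\hat D_\lambda(f^\star-g),\qquad z_i=z_i(g).\tag{13}$$

Define

$$\Phi(r)=\sup_{\|g\|\le M,\ |g|_\lambda\le r}\ \frac1n\sum z_i\big[\vartheta_*(z_i)-\vartheta(\varepsilon_i+z_i)\big].$$

Here $|z_i|\le2M$. On $[-2M,2M]$, the map $z\mapsto z\vartheta(\varepsilon_i+z)$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction give $\mathbb E\Phi(r)\le4r\nu$. Changing $\varepsilon_i$ changes $\Phi(r)$ by at most $2r\|w_i\|/n$.

Set

$$r_0=\max\Big\{M\sqrt{2\lambda},\ \frac3a\big(Ls_0+15\nu\sqrt u\big)\Big\}.$$

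Except with probability $\sum_{j\ge1}e^{-u-j}\le e^{-u}$, for all $j\ge1$,

$$\Phi(2^jr_0)\le2^jr_0\,\nu\big(4+\sqrt{2(u+j)}\big)\le2^jr_0\cdot6\nu\sqrt u\,2^{j-1}.$$

Let $g=f^\star-\tilde h$, and suppose $2^{j-1}r_0<|g|_\lambda\le2^jr_0$ for some $j\ge1$. Then $\frac1n\sum z_i^2=|g|_\lambda^2-\lambda\|g\|^2\ge|g|_\lambda^2/2$. Combining (7), (12) and (13),

$$\tfrac5{12}a|g|_\lambda^2\le|g|_\lambda\big(Ls_0+3\nu\sqrt u+12\nu\sqrt u\,2^{j-1}\big)\le|g|_\lambda\,2^{j-1}\frac{ar_0}3<\tfrac13a|g|_\lambda^2 .$$

This is impossible. Hence $|g|_\lambda\le r_0$ with conditional probability at least $1-\eta/2$.

**Step 3: from the sample to the population.** Let $\xi=(\Sigma+\lambda)^{-1/2}\bar\phi(X)$. Then $\|\xi\|^2\le4/\lambda$, $\mathbb E\,\xi\otimes\xi\preceq I$, and $\mathbb E\|\xi\|^2=N(\lambda)\le1/\lambda$. We claim that, with probability at least $1-\eta/2$,

$$\|(P_n-P)\,\xi\otimes\xi\|\le\tfrac12,\qquad\|P_n\xi\|\le\tfrac12,\qquad P_n\|\xi\|^2\le2N(\lambda)+1.\tag{14}$$

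Recall that $n\lambda\ge C\log(2n/\eta)$. The second inequality follows from $\mathbb E\|P_n\xi\|\le(n\lambda)^{-1/2}$ and bounded differences. The third follows from the scalar Bernstein inequality.

For the first we use Tropp (2015, Theorem 7.7.1). If independent centered symmetric matrices satisfy $\|\Xi_i\|\le b$ and $\sum\mathbb E\Xi_i^2\preceq V$, then for $x\ge\|V\|^{1/2}+b/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum\Xi_i\Big)>x\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big).$$

Take $\Xi_i=\pm(\xi_i\otimes\xi_i-\mathbb E\,\xi\otimes\xi)$, $b=4/\lambda$ and $x=n/2$. For a unit vector $v$, take $V=(4n/\lambda)(\mathbb E\,\xi\otimes\xi+v\otimes v)$. Then $\|V\|\le8n/\lambda$ and $\operatorname{tr}V/\|V\|\le1+1/\lambda\le2n$.

These bounds persist on every finite-dimensional subspace containing $v$. Applying the theorem on increasing subspaces and passing to the limit bounds the failure probability by $16ne^{-n\lambda/70}$. This proves (14) for $C$ large.

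Now

$$(\Sigma+\lambda)^{-1/2}(\hat\Sigma+\lambda)(\Sigma+\lambda)^{-1/2}=I+(P_n-P)\,\xi\otimes\xi-P_n\xi\otimes P_n\xi,$$

so (14) gives $\frac14(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\frac32(\Sigma+\lambda)$. It follows that

$$n\nu^2=\operatorname{tr}\hat\Sigma(\hat\Sigma+\lambda)^{-1}\le4P_n\|\xi\|^2\le8N(\lambda)+4,\qquad s_0^2\le\tfrac32\big(\mathcal E_P(h_0)+\lambda M^2\big).$$

Finally, for every $Q$,

$$\mathcal E_Q(\tilde h)\le B_Q(\lambda)\,\langle g,(\Sigma+\lambda)g\rangle\le4B_Q(\lambda)\,r_0^2 .$$

Substituting the bounds on $\nu$ and $s_0$, and using $a\le L$, gives the theorem. ∎
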